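# QUASI-KY FAN MINIMAX INEQUALITIES WITHOUT COERCIVITY AND THEIR SOLUTION SETS ON POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu proved an existence theorem for quasi-Ky Fan minimax inequalities whose constraint map has open lower sections, has a compact feasible set, and satisfies a coercivity condition. We remove coercivity and keep the other hypotheses. If the underlying convex set has dimension at most two, one feasible point guarantees a solution. In dimension three this fails, even for a quasi-variational inequality with a strongly monotone linear operator. When the feasible set is a compact polyhedron, not necessarily convex, we find all possible solution sets. The polyhedron splits canonically into finitely many blocks, and a closed subset is the solution set of some such problem if and only if it meets the closure of every block of non-zero combinatorial Euler characteristic. This gives a sharp lower bound for the number of solutions. The same criterion describes the zero sets of continuous Clarke tangent fields on compact polyhedra.

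**Keywords.** Clarke tangent cone; Coercivity; Euler characteristic; Ky Fan minimax inequality; Quasi-variational inequalities.

## 1. Introduction

The quasi-Ky Fan minimax inequality is the version of Fan's inequality [1] in which the constraint set $K(x)$ depends on the unknown point $x$. On a non-compact convex set, existence theorems usually assume some form of coercivity; see Tian and Zhou [2] and Cotrina, Hantoute and Svensson [3]. Liu [4, Theorems 2.4 and 3.6] assumes that $K$ has open lower sections and imposes two conditions at infinity: compactness of the feasible set $\Delta=\{x\mid x\in K(x)\}$, and coercivity of $K$. All solutions lie in $\Delta$, so it is natural to ask how much the first condition yields without the second.

This question leads to vector fields tangent to a non-convex set. Ben-El-Mechaiekh and Kryszewski [5] proved that Clarke tangent fields have zeros when the Euler characteristic is non-zero, for a class of compact sets that includes polyhedra. For compact epi-Lipschitzian sets, Cornet and Czarnecki [6] showed that the Euler characteristic also gives a necessary condition. We know of no necessary and sufficient condition in the literature for general polyhedra. On these sets, as we shall see, the answer is not a topological invariant.

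Two other lines of work are close to ours. For fields tangent to every stratum of a stratified set, the obstructions to removing zeros are the Euler characteristics of the individual strata; see Simon [7, Theorem 7.1]. Clarke tangent fields may pass from one stratum into another, so the strata must be grouped. Fixed point sets of self-maps of polyhedra were studied by Schirmer [8] and Wolfenden [9]. Those maps have no tangency constraint, and the answers are topological. Our proofs adapt the radial field idea of Schwartz [10] and use Hopf's cancellation of zeros.

We obtain three results, all under the hypotheses of [4, Theorem 2.4] other than coercivity.

1. Coercivity can be replaced by $\Delta\neq\emptyset$ if the underlying convex set has dimension at most two, but not in dimension three (Theorem 2.1 and Example 5.1).
2. If $\Delta$ is a compact polyhedron, there is a solution in the closure of each of its *essential blocks*. These are finitely many explicit subsets determined by $\Delta$ alone (Theorem 4.1).
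3. For every compact polyhedron this bound is exact: each closed subset meeting all these closures is the solution set of a quasi-variational inequality with a smooth operator (Theorem 5.1).

The last two statements also hold for zeros of tangent fields. On polyhedra, they strengthen the theorem of [5] and give an exact criterion without the epi-Lipschitzian assumption of [6].

## 2. Quasi-Ky Fan Minimax Inequalities in the Plane

Let $X$ be a non-empty convex subset of a Hausdorff topological vector space, let $K:X\to 2^X$, and let $\varphi:X\times X\to\mathbb R$. We study the problem

$$\text{find } x\in K(x) \text{ such that } \varphi(y,x)\le 0 \text{ for all } y\in K(x). \tag{2.1}$$

Put $\Delta=\{x\in X\mid x\in K(x)\}$ and $P(x)=\{y\in K(x)\mid \varphi(y,x)>0\}$. The *lower sections* of $K$ are the sets $K^{-1}(y)=\{x\mid y\in K(x)\}$. By [4, Theorem 2.4], problem (2.1) has a solution under the following conditions:

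(i) $\min_j\varphi(y_j,x)\le0$ whenever $x\in co\{y_1,\dots,y_k\}$;

(ii) $K$ has non-empty convex values and open lower sections;

(iii) $P$ has open lower sections;

(iv) $\Delta$ is compact;

(v) for some non-empty subset $X_0$ of a compact convex subset of $X$, the set $\{x\in X\mid K(x)\cap X_0=\emptyset\}$ is compact.

Condition (v) is the coercivity condition, and we never assume it. We call $K$ a *constraint map* if it satisfies (ii) and (iv). Note that (i) implies

$$x\notin coP(x)\quad\text{for all }x\in X. \tag{2.2}$$

If $X\subseteq\mathbb R^d$ and $F:X\to\mathbb R^d$ is continuous, the choice $\varphi(y,x)=\langle F(x),x-y\rangle$ gives the quasi-variational inequality $QVI(K,F)$. For a constraint map $K$, this choice always satisfies (i) and (iii).

**Lemma 2.1.** *Let $K$ be a constraint map, $x\in\Delta$, $y\in X$, and $0\le h\le1$. If the segment $[x,x+h(y-x)]$ lies in $K^{-1}(y)$, then it lies in $\Delta$.*

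*Proof.* Put $x_t=x+t(y-x)$. Since $\Delta$ is closed, there is a largest $r\le h$ with $[x,x_r]\subseteq\Delta$. Suppose that $r<h$. For $t$ slightly larger than $r$, the convex set $K(x_t)$ contains $y$, and it contains $x_r$ because $K^{-1}(x_r)$ is open. Hence it contains $x_t$, contradicting the choice of $r$. □

**Theorem 2.1.** *Assume that $\dim X\le2$, that (i)–(iv) hold, and that $\Delta\ne\emptyset$. Then (2.1) has a solution.*

*Proof.* We may take $X\subseteq\mathbb R^2$. Suppose that there is no solution. Then the relatively open sets
$$V_y=P^{-1}(y)\cup(K^{-1}(y)\setminus\Delta)$$
cover $X$. Cover the compact set $co\,\Delta$ by finitely many open discs $D_j$ with $D_j\cap X\subseteq V_{y_j}$. Choose smooth functions $\psi_j\ge0$ that are positive exactly on $D_j$, and set
$$v(x)=\sum_j\psi_j(x)(y_j-x).$$

If $v(x)=0$ with $x\in co\,\Delta$, then $x\in co\{y_j\mid x\in D_j\}\subseteq K(x)$. Thus $x\in\Delta$, and these $y_j$ lie in $P(x)$, contrary to (2.2). So $v$ has no zero in $co\,\Delta$.

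For $x\in\Delta$, the vector $v(x)$ is a positive multiple of $y-x$ for some $y\in K(x)$. By Lemma 2.1, $x+tv(x)\in\Delta$ for small $t>0$. Nagumo's theorem now shows that $\Delta$ is forward invariant under the flow of $v$. By the Poincaré–Bendixson theorem, a non-empty compact forward invariant set without zeros contains a periodic orbit, and such an orbit encloses a zero of $v$ (see [11] for these facts). This zero lies in $co\,\Delta$, a contradiction. □

## 3. Blocks of a Polyhedron

From now on, $\Delta\subseteq\mathbb R^d$ is a *compact polyhedron*, that is, a non-empty finite union of polytopes. We fix a triangulation of $\Delta$ and write $D(x,r)$ for an open ball. When $\Delta$ is the feasible set of (2.1), the space containing $X$ may be any Hausdorff topological vector space that has $\mathbb R^d$ as a subspace.

For $x\in\Delta$, there are a unique closed cone $C(x)$, possibly non-convex, and a number $\varepsilon_x>0$ such that
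$$\Delta\cap D(x,\varepsilon_x)=(x+C(x))\cap D(x,\varepsilon_x).$$
Define
$$T(x)=\{v\mid C(x)+v\subseteq C(x)\},\qquad L(x)=T(x)\cap(-T(x)).$$
Then $T(x)$ is a closed convex cone contained in $C(x)$, and $L(x)$ is a linear subspace.

The cone $T(x)$ is the Clarke tangent cone of $\Delta$ at $x$. Indeed, if $v\in T(x)$, then $z+tv\in\Delta$ for $z\in\Delta$ near $x$ and small $t>0$. Conversely, testing a Clarke tangent vector $v$ at the points $x+tw$, $w\in C(x)$, with step $t\downarrow0$ gives $w+v\in C(x)$.

A *tangent field* is a continuous map $v:\Delta\to\mathbb R^d$ with $v(x)\in T(x)$ for all $x$. For continuous $F:\Delta\to\mathbb R^d$, the variational inequality on $\Delta$ is

$$\text{find }x\in\Delta\text{ such that }\langle F(x),v\rangle\ge0\text{ for all }v\in T(x). \tag{3.1}$$

**Lemma 3.1.** *If $K$ is a constraint map with feasible set $\Delta$, then $K(x)-x\subseteq T(x)$ for all $x\in\Delta$.*

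*Proof.* Let $y\in K(x)$ and $w\in C(x)$. For small $t>0$, Lemma 2.1 applies at $z=x+tw$ with $h=t$. It gives
$$z+t(y-z)=x+t\big((1-t)w+y-x\big)\in\Delta .$$
Hence $(1-t)w+y-x\in C(x)$ for small $t$. Let $t\to0$. □

For $z\in\Delta\cap D(x,\varepsilon_x)$, we have
$$C(z)=\{w\mid w+\lambda(z-x)\in C(x)\text{ for all large }\lambda\}.$$
Consequently,

$$T(x)\subseteq T(z),\qquad z-x\in L(z),\qquad C\text{ is constant on }(x,z], \tag{3.2}$$

$$C(z)=C(x)+\mathbb R(z-x)\quad\text{if }z-x\in T(x). \tag{3.3}$$

**Definition 3.1.** A *stratum* is a connected component of a level set of $x\mapsto C(x)$. For a stratum $\Sigma$, we denote the common cones of its points by $C(\Sigma)$, $T(\Sigma)$ and $L(\Sigma)$. The stratum is *free* if $T(\Sigma)=L(\Sigma)$.

If $x$ lies in an open simplex $\sigma$, the direction space of $\sigma$ lies in $L(x)$. By (3.3), $C$ is constant on $\sigma$. So there are finitely many strata, each a union of open simplices.

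For $z\in\Delta$ near $x$, (3.2) and (3.3) leave two possibilities: either $z-x\in L(x)$ and $C(z)=C(x)$, or $\dim L(z)>\dim L(x)$. Thus a stratum $\Sigma$ is a connected open subset of an affine space with direction $L(\Sigma)$. Moreover, $\overline\Sigma\setminus\Sigma$ lies in strata of smaller dimension.

Let $x\in\Sigma$ and $v\in T(\Sigma)$. The points $x'+tv$, with $x'\in\Sigma$ near $x$ and $t>0$ small, form a connected set on which $C=C(\Sigma)+\mathbb Rv$. They therefore lie in one stratum. Since $\Sigma$ is connected, this stratum does not depend on $x$, and we denote it by $\Sigma v$. Clearly $\Sigma\subseteq\overline{\Sigma v}$. If $v\in L(\Sigma)$, then $\Sigma v=\Sigma$; otherwise $\dim\Sigma v>\dim\Sigma$.

**Lemma 3.2.** *From each stratum, exactly one free stratum can be reached by finitely many steps $\Sigma\mapsto\Sigma v$ with $v\in T(\Sigma)$.*

*Proof.* Let $x\in\Sigma$ and $v,w\in T(\Sigma)$. The points $x+tv+t'w$ with small $t,t'>0$ form a connected set. By (3.3), the cone at each of them is
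$$C(\Sigma)+\mathbb R(tv+t'w)=C(\Sigma)+\mathbb Rv+\mathbb Rw.$$
The equality holds because $av+bw+\lambda(tv+t'w)\in T(\Sigma)$ for any real $a,b$ and large $\lambda$. Hence $(\Sigma v)w=(\Sigma w)v$.

Now use downward induction on the dimension. A free stratum leads only to itself. If $\Sigma$ is not free, let $v,w\in T(\Sigma)\setminus L(\Sigma)$. By induction, each of $\Sigma v$ and $\Sigma w$ leads to exactly one free stratum. Both lead to $(\Sigma v)w$, so these free strata coincide. □

**Definition 3.2.** The *block* $B$ of a free stratum $\Lambda$ is the union of all strata that lead to $\Lambda$. It is *essential* if
$$e(B)=\sum_{\sigma\subseteq B}(-1)^{\dim\sigma}\ne0,$$
where the sum is over open simplices.

The number $e(B)$ is the combinatorial Euler characteristic of $B$, which does not depend on the triangulation. The blocks partition $\Delta$. We have $\Lambda\subseteq B\subseteq\overline\Lambda$, and the other strata of $B$ have smaller dimension than $\Lambda$. In particular, blocks are connected, so each component of $\Delta$ with non-zero Euler characteristic contains an essential block.

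**Example 3.1.** (a) The frame $[-2,2]^2\setminus(-1,1)^2$ has half-planes and quadrants as its tangent cones at boundary points. Its only free stratum is its interior. It is therefore a single block, with $e=0$.

(b) Join two disjoint frames by a segment that meets two facing sides perpendicularly at their midpoints. At each junction, $T$ is the ray pointing into the frame. The blocks are the two frames, with $e=0$, and the open segment, with $e=-1$.

(c) Let $\Delta=\partial Q\times[0,1]\subseteq\mathbb R^3$, where $Q$ is a convex $m$-gon. Each closed vertical edge is a block with $e=1$. Each open face, together with its two open horizontal edges, is a block with $e=-1$. This polyhedron is homeomorphic to the frame, but it has $2m$ essential blocks.

## 4. Existence of Solutions on Polyhedra

Let $\lambda_a(x)$ be the barycentric coordinate of $x\in\Delta$ at the vertex $a$. Fix $0<\eta<1/n$, where $n$ is the number of vertices, and put
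$$S(x)=\frac{\sum_a(\lambda_a(x)-\eta)_+\,a}{\sum_a(\lambda_a(x)-\eta)_+},\qquad s(x)=S(x)-x.$$
If $x$ lies in the open simplex $\sigma$, then

$$S(z)\in\overline\sigma\subseteq x+L(x)\quad\text{for all }z\in\Delta\text{ near }x. \tag{4.1}$$

In particular, $s$ is a tangent field.

Call a tangent field $u$ *tame* if every $x\in\Delta$ has a neighborhood on which $u$ takes values in $T(x)$. Sums and positive multiples of tame fields are tame.

Every tangent field $v$ is a uniform limit of tame fields. To see this, take $u=\sum_j\psi_j\,v(x_j)$, where $(\psi_j)$ is a finite partition of unity and $\operatorname{supp}\psi_j$ lies in a small neighborhood of $x_j$ inside $D(x_j,\varepsilon_{x_j})$. This field is tame by (3.2).

The next lemma is a Poincaré–Hopf formula for a single block. It is proved in Appendix 1. We write $\deg$ for the Brouwer degree at $0$, which is $1$ on a zero-dimensional space.

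**Lemma 4.1.** *Let $v=s+u$ with $u$ tame, and let $B$ be the block of a free stratum $\Lambda$. The zeros of $v$ in $B$ form a compact set. If they all lie in $\Lambda$, then the map $-v|_\Lambda:\Lambda\to L(\Lambda)$ has degree $e(B)$.*

**Theorem 4.1.** *Let $B$ be an essential block of a compact polyhedron $\Delta$. Then $\overline B$ contains*

*(a) a zero of every tangent field;*

*(b) a solution of every problem (2.1) that satisfies (i)–(iv) and has feasible set $\Delta$;*

*(c) a solution of (3.1) for every continuous $F$;*

*(d) a zero of every upper semicontinuous $\Phi:\Delta\to2^{\mathbb R^d}$ with closed convex values such that $\Phi(x)\cap T(x)\ne\emptyset$ for all $x$.*

*Proof.* (a) If some tangent field has no zero in $\overline B$, then by approximation some tame field $u$ has none. After scaling, $|u|>|s|$ on $\overline B$. Then $s+u$ has no zero in $B$, and Lemma 4.1 gives $e(B)=0$, a contradiction.

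In the remaining parts, suppose that the assertion fails. We shall cover $\overline B$ by finitely many non-empty relatively open sets $O_j\subseteq\Delta$. Each time, $\psi_j\ge0$ denotes a continuous function on $\Delta$ that is positive exactly on $O_j$.

(b) Since $P(x)\ne\emptyset$ on $\overline B$, we can take $O_j=\Delta\cap P^{-1}(y_j)$. The field $\sum_j\psi_j(x)(y_j-x)$ is tangent by Lemma 3.1. By (2.2), it has no zero in $\overline B$, contrary to (a).

(c) For each $x\in\overline B$, there is $v\in T(x)$ with $\langle F(x),v\rangle<0$. By (3.2) and continuity, both properties of $v$ persist near $x$. Choose a finite cover by such neighborhoods $O_j$, with vectors $v_j$. Then $\sum_j\psi_jv_j$ is a tangent field whose inner product with $F$ is negative on $\overline B$, contrary to (a).

(d) By separation and upper semicontinuity, there are sets $O_j$ and vectors $\xi_j$ with $\langle\xi_j,w\rangle<0$ for all $x\in O_j$ and $w\in\Phi(x)$. Put $F=\sum_j\psi_j\xi_j$. Taking $w\in\Phi(x)\cap T(x)$ shows that no $x\in\overline B$ solves (3.1), contrary to (c). □

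## 5. Problems with Prescribed Solution Sets

We now show that Theorem 4.1 cannot be improved for any polyhedron. We use Hopf's extension theorem [12, Chapter 3, §6] in the following form.

*Let $\Omega\subseteq\mathbb R^k$ be open and connected, $k\ge1$. If a continuous map $g:\Omega\to\mathbb R^k$ has a compact zero set and degree zero, then $g$ agrees outside a compact subset of $\Omega$ with a continuous nowhere zero map.*

This is the usual theorem, applied to a compact connected smooth domain that contains the zeros in its interior.

**Lemma 5.1.** *If an open set $W$ meets the closure of every essential block, then some tangent field has all its zeros in $W$.*

*Proof.* Start with $v=s$ and treat the strata in order of non-decreasing dimension. Let $\Sigma$ be the next stratum, and let $\Delta'$ be the union of those already treated. Assume that $v-s$ is tame and that $v$ has no zero in $\Delta'\setminus W$. Both $\Delta'$ and $\Delta'\cup\Sigma$ are closed, so the set $N$ of zeros of $v$ in $\Sigma\setminus W$ is compact.

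Any continuous $w:\Sigma\to T(\Sigma)$ with compact support extends to a tame field vanishing on $\Delta'$. Indeed, extend $w$ by zero to the affine hull of $\Sigma$, and let $\pi$ be the orthogonal projection onto this hull. The set
$$\{z\in\Delta\setminus\Delta'\mid T(\Sigma)\subseteq T(z)\}$$
contains $\Sigma$ and is open in $\Delta$ by (3.2). Choose a continuous $\beta\ge0$ supported in this set and equal to $1$ on $\operatorname{supp}w$. Then $\beta\cdot(w\circ\pi)$ is the required extension.

It therefore suffices to find such a $w$ for which $v+w$ has no zero in $\Sigma\setminus W$. We may assume that $N\ne\emptyset$.

*Case 1: $\Sigma$ is not free.* Choose $w_0\in T(\Sigma)\setminus L(\Sigma)$ and a continuous, compactly supported $\psi\ge0$ on $\Sigma$ that is positive on $N$. Take $w=\psi w_0$. A zero of $v+w$ at which $\psi>0$ would give $-w_0\in T(\Sigma)$, which is false. Any other zero in $\Sigma$ is a zero of $v$ outside $N$, so it lies in $W$.

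*Case 2: $\Sigma$ is free and meets $W$.* Here $\dim\Sigma\ge1$, because $N\neq\emptyset$. Choose a connected, relatively compact open subset $\Omega$ of $\Sigma$ that contains $N$ and meets $W$.

Approximate $v|_\Sigma$ by a smooth $L(\Sigma)$-valued map having $0$ as a regular value. Interpolate between the two maps with a fixed compactly supported cutoff that equals $1$ on $\overline\Omega$. If the approximation is close enough, the resulting map $v_1$ has finitely many zeros in $\Omega$ and none in $\Sigma\setminus(W\cup\Omega)$.

Since $\Omega$ is connected, some homeomorphism $g$ of $\Sigma$, compactly supported in $\Omega$, carries these finitely many zeros into $W$. Take $w=v_1\circ g^{-1}-v$.

*Case 3: $\Sigma$ is free and misses $W$.* Let $B$ be its block. The open set $W$ misses $\overline\Sigma=\overline B$, so $e(B)=0$. In particular $\dim\Sigma\ge1$, since otherwise $B$ would be a point. As $B\setminus\Sigma\subseteq\Delta'\setminus W$, all zeros of $v$ in $B$ lie in $\Sigma$. By Lemma 4.1, $v|_\Sigma$ has degree zero. Hopf's theorem gives a nowhere zero map $v_1:\Sigma\to L(\Sigma)$ equal to $v$ off a compact set. Take $w=v_1-v$. □

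Call a constraint map with feasible set $\Delta$ *full* if $K(x)-x$ generates the cone $T(x)$ for every $x\in\Delta$. For a full map, $QVI(K,F)$ and (3.1) have the same solutions.

**Lemma 5.2.** *(a) The half-space $\mathbb R^d\times[0,\infty)$ carries a full constraint map with feasible set $\Delta\times\{0\}$.*

*(b) If a convex set $X\subseteq\mathbb R^d$ carries a constraint map with feasible set $\Delta$, then it carries a full one with the same feasible set.*

*Proof.* For $p\in\Delta$, choose $0<\delta_p\le\varepsilon_p/3$ and put $A_p=(p+T(p))\cap D(p,\delta_p)$. The set $\Delta\cap D(p,3\delta_p)$ is star-shaped about every point of $A_p$. For $x\in\mathbb R^d$, define
$$K_+(x)=co\bigcup\{A_p\mid p\in\Delta,\ |x-p|<\delta_p\},\qquad K_-(x)=co\{p\in\Delta\mid |x-p|<\delta_p\}.$$
Both maps have open lower sections, and $K_-(x)\subseteq K_+(x)$.

We claim that $K_+(x)\subseteq\Delta$. Take finitely many $y_j\in A_{p_j}$ with $|x-p_j|<\delta_{p_j}$, ordered so that $\delta_{p_j}$ is non-decreasing. For $i\le j$,
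$$|y_i-p_j|\le|y_i-p_i|+|p_i-x|+|x-p_j|<3\delta_{p_j}.$$
Star-shapedness about $y_j$ now gives $co\{y_1,\dots,y_j\}\subseteq\Delta$ by induction on $j$.

Put $\rho(x)=\operatorname{dist}(x,\Delta)/r$, with $r>0$ so small that $K_-(x)\ne\emptyset$ whenever $\rho(x)\le1$.

(a) Let $K_1(x)=K_+(x)$ if $\rho(x)\le1$, and $K_1(x)=\mathbb R^d$ otherwise. Define
$$K(x,t)=K_1(x)\times\big[\lfloor b\rfloor,\lceil b\rceil\big],\qquad b=\rho(x)(t+1).$$
The values are non-empty and convex. The lower sections are open, because $K_1^{-1}(y)=K_+^{-1}(y)\cup\{\rho>1\}$ and
$$c\in\big[\lfloor b\rfloor,\lceil b\rceil\big]\iff\lceil c\rceil-1<b<\lfloor c\rfloor+1.$$

If $\rho(x)>1$, then $\lfloor b\rfloor>t$, so $(x,t)$ is not feasible. If $\rho(x)\le1$ and $(x,t)$ is feasible, then $x\in\Delta$, so $b=0$ and $t=0$. Conversely, $A_x\times\{0\}\subseteq K(x,0)$ for $x\in\Delta$. Hence the feasible set is $\Delta\times\{0\}$, and $K$ is full by Lemma 3.1.

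(b) Let $K$ be the given map. Choose the radii above so small that $X\cap D(p,\delta_p)\subseteq K^{-1}(p)$. Then $K_-(x)\subseteq K_+(x)\cap K(x)$ on $X$. Let $K'$ equal $K_+$ where $\rho<1$, equal $K_-$ where $\rho=1$, and equal $K$ where $\rho>1$. The last inclusion shows that $K'$ has open lower sections. Its feasible set is $\Delta$, and it is full because $A_x\subseteq K'(x)$ on $\Delta$. □

Cones and blocks do not change when the ambient space is enlarged. By Lemma 5.2, the pair $(X,K)$ in the next theorem thus exists for every $\Delta$.

**Theorem 5.1.** *Let $\Delta$ be a compact polyhedron. Let $K$ be a full constraint map with feasible set $\Delta$ on a convex subset $X$ of a Euclidean space. For $Z\subseteq\Delta$, the following are equivalent:*

*(a) $Z$ is closed and meets the closure of every essential block;*

*(b) $Z$ is the zero set of a tangent field;*

*(c) $Z$ is the solution set of $QVI(K,F)$ for some $F$ of class $C^\infty$;*

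*(d) $Z$ is the solution set of (3.1) for some continuous $F$;*

*(e) $Z$ is the solution set of some problem (2.1), in some Hausdorff topological vector space, that satisfies (i)–(iv) and has feasible set $\Delta$.*

*Proof.* (a)⇒(b). If $Z=\emptyset$, apply Lemma 5.1 with $W=\emptyset$. Otherwise, choose a finite set $Z_0\subseteq Z$ meeting the closure of every essential block. Take $r>0$ smaller than all $\varepsilon_z$, $z\in Z_0$, and so small that the balls $D(z,r)$ have disjoint closures. Let $W$ be the union of these balls, and let $v_0$ be the field given by Lemma 5.1.

Radial projection inside each ball, and the identity elsewhere, define a continuous map $q:\Delta\setminus Z_0\to\Delta\setminus W$. By (3.2), $T(q(x))=T(x)$. Set
$$v(x)=\operatorname{dist}(x,Z)\,v_0(q(x))\quad\text{for }x\notin Z_0,\qquad v=0\text{ on }Z_0.$$
Since $v_0$ is bounded, $v$ is continuous. It is a tangent field with zero set $Z$.

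(b)⇒(c). Let $v$ be a tangent field with zero set $Z$. Cover $\Delta\setminus Z$ by countably many open balls $D_j$, with centers $x_j\in\Delta\setminus Z$, such that $\langle v(x_j),v(x)\rangle>0$ for $x\in D_j\cap\Delta$. These balls miss $Z$. Let $\psi_j\ge0$ be smooth and positive exactly on $D_j$. If $c_j>0$ tend to zero fast enough, then
$$F=-\sum_jc_j\psi_j\,v(x_j)$$
is smooth. It vanishes on $Z$, and $\langle F,v\rangle<0$ on $\Delta\setminus Z$. As $K$ is full, the solution set of $QVI(K,F)$ is $Z$.

Statement (c) clearly implies (d) and (e). The solution set in (d) is closed by (3.2), and the one in (e) is closed by (iii). Hence each of (d) and (e) implies (a), by Theorem 4.1. □

Let $\tau(\Delta)$ be the least size of a set that meets the closure of every essential block.

**Corollary 5.1.** *Let $\Delta$ be a compact polyhedron. The least number of solutions of a problem (2.1) satisfying (i)–(iv) with feasible set $\Delta$ is $\tau(\Delta)$. This minimum is attained on every finite-dimensional convex set $X$, compact or not, that carries such a problem. In particular, conditions (i)–(iv) guarantee a solution for every problem with feasible set $\Delta$ if and only if $\Delta$ has an essential block.*

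*Proof.* Combine Theorem 5.1 with Lemma 5.2. □

The three polyhedra in Example 3.1 have $\tau=0$, $\tau=1$ and $\tau=m$, respectively. In the second, every problem has a solution on the closed connecting segment. The third is connected and has Euler characteristic zero, yet every problem on it has at least $m$ solutions. The first gives the counterexample in dimension three.

**Example 5.1.** Let $\Delta$ be the frame of Example 3.1(a), and let $K$ be the map of Lemma 5.2(a) on $X=\mathbb R^2\times[0,\infty)$. Consider the strongly monotone linear operator
$$F(x_1,x_2,t)=\big(\tfrac12x_1+x_2,\ -x_1+\tfrac12x_2,\ t\big).$$
Then $QVI(K,F)$ satisfies (i)–(iv) and has a non-empty feasible set. We check that it has no solution.

At interior points of the frame, $T=\mathbb R^2\times\{0\}$ and $F$ is a non-zero vector in this plane. On the two half-open sides
$$\{x_1=1,\ -1<x_2\le1\}\quad\text{and}\quad\{x_1=2,\ -2\le x_2<2\},$$
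the vector $v=(0,1,0)$ is tangent, and $\langle F,v\rangle=-x_1+\frac12x_2<0$. The rotations of these sides through right angles cover the boundary of the frame, and $F$ commutes with these rotations. So no feasible point is a solution.

## 6. Concluding Remarks

For polyhedral feasible sets, Theorem 5.1 determines exactly what hypotheses (i)–(iv) of [4] imply about the solution set. For arbitrary compact feasible sets, Theorem 2.1 and Example 5.1 find the dimension in which feasibility stops being sufficient. We have not classified the non-polyhedral feasible sets.

The paper [4] ends by asking which uniqueness results extend from variational to quasi-variational inequalities. Corollary 5.1 gives a geometric obstruction. If a constraint map has a polyhedral feasible set with $\tau(\Delta)\ge2$, then no continuous operator yields a unique solution.

We have not pursued the applications to strong Nash equilibria in [4], because [4, Corollary 4.1 and Theorems 4.2 and 4.3] are false as stated. A version of the prisoner's dilemma shows this. On $[0,1]^2$, the payoffs $u_1=2x_2-x_1^2$ and $u_2=2x_1-x_2^2$ are continuous and jointly concave. The only Nash equilibrium is $(0,0)$, and both players strictly prefer $(1,1)$. This does not affect the minimax theorems of [4] discussed here.

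## Appendix 1

*Proof of Lemma 4.1.* We use the fixed point index on Euclidean neighborhood retracts [13, Chapter VII, §5]. It is additive and homotopy invariant, and on open subsets of an affine space it equals $\deg(\mathrm{id}-G)$. By commutativity, a map with values in a subspace that is itself such a retract has the same index as its restriction to that subspace.

*Step 1: a homotopy whose fixed points do not change blocks.* For $0<h<1$ and $0\le t\le1$, put
$$G_t(z)=z+h\big(s(z)+tu(z)\big).$$
Each $x\in\Delta$ has a relatively open neighborhood $O_x\subseteq\Delta\cap D(x,\varepsilon_x/2)$ on which (4.1) holds and $u$ takes values in $T(x)$. For $z\in O_x$,
$$G_t(z)-x=(1-h)(z-x)+h(S(z)-x)+htu(z)\in C(x).$$
Finitely many $O_x$ cover $\Delta$, and $s$ and $u$ are bounded. So we can fix $h$ small enough that every $G_t$ maps $\Delta$ into $\Delta$.

Let $N$ be the compact set of points fixed by some $G_t$. If $z\in N\cap O_x$, then for some $t$,
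$$z-x=(S(z)-x)+tu(z)\in T(x).$$
By (3.2), $z$ lies in the stratum $\Sigma w$, where $\Sigma$ is the stratum of $x$ and $w=z-x$. Hence $z$ and $x$ lie in the same block.

The finitely many blocks therefore cut $N$ into relatively open, and hence compact, pieces. In particular, the zeros of $v$ in $B$ form a compact set. Choose an open set $O\subseteq\Delta$ with $O\cap N=B\cap N$. Homotopy invariance gives

$$\operatorname{ind}(G_0,O)=\operatorname{ind}(G_1,O). \tag{A.1}$$

*Step 2: reduction to an affine space.* Fix $t$ and write $G=G_t$ and $f=S+tu$. Let $Y$ be a compact, relatively open subset of the fixed point set of $G$. Suppose that:

- $Y\subseteq\Omega\subseteq\Delta$, where $\Omega$ is open in an affine space $A$;
- the direction space of $A$ lies in $L(x)$ for all $x\in Y$;
- $f$ maps a neighborhood of $Y$ in $\Delta$ into $A$.

We claim that the index of $G$ near $Y$ equals the degree of $(\mathrm{id}-f)|_\Omega$ near $Y$.

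Let $\pi$ be the orthogonal projection onto $A$, and put $H_\theta=\theta G+(1-\theta)\pi G$ for $0\le\theta\le1$. For $z$ near $x\in Y$, the vector $H_\theta(z)-x$ is small and lies in $C(x)+L(x)=C(x)$. So, on a small neighborhood of $Y$, every $H_\theta$ takes values in $\Delta$, and $H_0$ takes values in $\Omega$. On this neighborhood,
$$H_\theta(z)-\pi H_\theta(z)=\theta(1-h)(z-\pi z).$$
Thus the fixed points of $H_\theta$ lie in $A$, where $H_\theta=G$. They therefore form the set $Y$ for every $\theta$. By homotopy invariance and restriction, the index of $G$ near $Y$ is the degree of $(\mathrm{id}-G)|_\Omega=h(\mathrm{id}-f)|_\Omega$. This proves the claim.

*Step 3: the two ends of the homotopy.* Let $\sigma$ be an open simplex with $m$ vertices and barycenter $b$. If $x\in\sigma$ and $S(x)=x$, then each of its $m$ positive coordinates satisfies
$$\lambda_a=\frac{\lambda_a-\eta}{1-m\eta},$$
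so $x=b$. For $z\in\sigma$ near $b$, we have
$$z-S(z)=-\frac{m\eta}{1-m\eta}\,(z-b).$$
By (4.1), Step 2 applies with $t=0$, $Y=\{b\}$ and $\Omega=\sigma$. It gives the index $(-1)^{\dim\sigma}$ at $b$. The fixed points of $G_0$ in $O$ are the barycenters of the simplices in $B$, so
$$\operatorname{ind}(G_0,O)=e(B).$$

Finally, suppose that the set $Y$ of zeros of $v$ in $B$ lies in $\Lambda$. Since $T(\Lambda)=L(\Lambda)$, tameness and (4.1) show that $S+u$ maps a neighborhood of $Y$ into the affine hull of $\Lambda$. Step 2, with $t=1$ and $\Omega=\Lambda$, gives
$$\operatorname{ind}(G_1,O)=\deg(-v|_\Lambda).$$
The lemma follows from (A.1). □
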